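# Exact Univariate Reformulations with Optimal Error Bounds for MINLPs with Multivariate Lipschitz Continuous Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether mixed-integer problems with multivariate Lipschitz continuous nonlinearities can be rewritten using only univariate ones, and we show that this is always possible. The graph of every Lipschitz function of $l$ variables is the projection of a set described by linear constraints and univariate Lipschitz equations, whose number depends only on $l$. Every $\varepsilon$-feasible point of this system violates the original constraint by $O(\varepsilon^{1/l})$, and no better order is possible. As a consequence, the reformulation preserves the order of the worst-case iteration bound of successive linear relaxation. We also determine the attainable error bounds for Hölder continuous nonlinearities. They are characterized by a square-summability condition, which forces a logarithmic loss that is absent in the Lipschitz case.

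**Keywords.** Mixed-Integer Nonlinear Optimization, Lipschitz Optimization, Extended Formulations, Error Bounds, Superpositions of Functions

**MSC 2020.** 90C11, 90C26, 26B40, 41A46

## 1. Introduction

Most global solvers for mixed-integer nonlinear optimization problems (MINLPs) start with a reformulation. They introduce auxiliary variables until every nonlinearity is a product or a function of a single variable [14]. This step needs closed-form expressions. It is not available for nonlinearities of which little more than a Lipschitz constant is known.

Methods for such problems have therefore been developed separately for univariate [11] and multivariate [5, 6, 12] nonlinearities. In particular, Grübel, Krug, Schmidt, and Wollner [6] give a successive linear relaxation method that needs $O(\varepsilon^{-l})$ iterations for nonlinearities with $l$ arguments and a feasibility tolerance $\varepsilon$. They regard it as evident that the additional arguments increase what can be modeled. In this paper, we ask whether this is so. Since all these methods return $\varepsilon$-feasible points, we also ask what a reformulation does to the tolerance.

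The question is related to Hilbert's 13th problem. Kolmogorov [8] showed that every continuous function is a composition of univariate continuous functions and addition, and Fridman [4] showed that the inner functions can be taken to be Lipschitz continuous. By the entropy arguments that go back to Vitushkin and Kolmogorov, the same cannot hold for all functions involved, even if the represented function is Lipschitz continuous [9, 10, 16].

Constraints, however, need not be solved for their outputs. Bary [1] proved that every continuous function on a compact interval is a sum of three compositions of absolutely continuous functions. The graph of an absolutely continuous function has a Lipschitz parameterization, so the mere existence of an exact reformulation can be deduced from [1, 8]. This argument gives no rate for $\varepsilon$-feasible points.

The closest quantitative results that we know produce univariate functions that are only Hölder continuous. Space-filling curves, which are a standard tool in Lipschitz optimization [15], give the exponent $1/l$. Schmidt-Hieber [13] obtains a Kolmogorov-type representation with a discontinuous inner function and an outer function of exponent $\log 2/(l\log 3)$.

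Our contributions are as follows. After stating the problem in Section 2, we develop a general reformulation in Section 3. In Section 4, we show that it gives the error bound $O(\varepsilon^{1/l})$ for every Lipschitz function, without any loss in the exponent or logarithmic factor. We also prove that this order is optimal, even if integer variables and models of any finite size are allowed. In Section 5, we characterize the attainable error bounds for $\alpha$-Hölder functions with $\alpha<1$. For instance, $(\varepsilon\log^s(1/\varepsilon))^{\alpha/l}$ is attainable if and only if $s>1/2$. Thus, the order suggested by metric entropy is attained for the Lipschitz class but for none of the larger Hölder classes.

We borrow several ideas. Packing digits into points of Cantor sets is classical; see [13]. That perturbations orthogonal to a curve increase its length only quadratically is the principle behind Jones' traveling salesman theorem [7]. The summability of affine approximation errors is due to Dorronsoro [3]. Our lower bounds build on the entropy method [9, 10] and on multiscale counting in the spirit of [2].

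## 2. Problem Definition

As in [6], we consider the problem

$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in\mathcal P,\qquad f_i(x_{I_i})=x_{r_i},\quad i=1,\dots,p. \tag{1}
$$

The set $\mathcal P$ is given by linear constraints, finite variable bounds, and integrality constraints. Each $f_i$ is a Lipschitz function of $l_i=|I_i|$ variables. A point of $\mathcal P$ is *$\varepsilon$-feasible* if it violates each nonlinear equation by at most $\varepsilon$.

A *univariate system* is a constraint system of this form with $l_i=1$ for all $i$. We write it as

$$
v\in\mathcal P,\qquad h_j(v_{s_j})=v_{r_j},\quad j=1,\dots,q,
$$

with Lipschitz functions $h_j:\mathbb R\to\mathbb R$.

A *gauge* is an increasing homeomorphism $\omega$ of $[0,\infty)$ for which there is a $\rho<1$ with

$$
\tfrac12\,\omega(\varepsilon)\le\omega(\varepsilon/2)\le\rho\,\omega(\varepsilon)\quad\text{for all }\varepsilon>0. \tag{2}
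$$

Let $B\subset\mathbb R^l$ be a box and $f:B\to\mathbb R$. A univariate system in variables $v=(x,y,z)$ with bounds $x\in B$ is a *model of $f$ with error bound $\omega$* if the following holds.

- **(a)** For every $x\in B$, there is a $z$ such that $(x,f(x),z)$ is feasible.
- **(b)** There is a constant $C$ such that, for all $\varepsilon\in(0,1]$, every $\varepsilon$-feasible point satisfies $|y-f(x)|\le C\omega(\varepsilon)$.

The system does not depend on $\varepsilon$. Hence, its feasible set projects exactly onto the graph of $f$.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, length, volume, or cardinality. The letter $C$ denotes constants that may change from line to line. They never depend on $\varepsilon$ or on the cell, level, or sequence under consideration.

## 3. The Reformulation

In this section, let $l\ge2$, $M=16^l$, and $f:[0,1]^l\to\mathbb R$, and let $\omega$ be a gauge. By a *cube*, we mean $[0,1]^l$ or one of the closed cubes obtained from it by repeated subdivision into $M$ congruent cubes. For a cube $Q$, we set

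$$
E(Q)=\min_{P\text{ affine}}\ \max_{x\in Q}|f(x)-P(x)|.
$$

**Assumption 1.** We have $|f(x)-f(x')|\le C\omega(\|x-x'\|)$. Moreover, there are numbers $\kappa(Q)\in[0,1]$ with $\kappa([0,1]^l)=1$ such that

$$
E(Q)\le C\,\omega\big(\kappa(Q)|Q|\big)\quad\text{and}\quad\sum_Q\kappa(Q)^2|Q|<\infty.
$$

The main idea is to expand $f$ in a series with one label per cube and to store the labels as the heights of small bumps on finitely many curves. The auxiliary variables encode an infinite sequence that names the cubes containing $x$ and claims their labels. From this sequence, the model computes both $y$ and a point on each curve. A wrong claim moves one of these points off its curve.

### 3.1. Modeling of Infinite Sequences

Let $\Sigma$ be a finite alphabet and $R\in\mathbb N$. We call a function $\Phi$ of sequences $\sigma=(\sigma_0,\sigma_1,\dots)$ over $\Sigma$ *admissible* if

$$
\Phi=\sum_{0\le k\le n}\phi_{k,n}\quad\text{with}\quad|\phi_{k,n}|\le C\rho^n,
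$$

where $\phi_{k,n}$ depends only on $\sigma_n$ and on $\sigma_k,\sigma_{k-R},\sigma_{k-2R},\dots$

**Lemma 3.1.** *Suppose that $2|\Sigma|^2\rho^{R/2}\le1$ and that $\Phi$ is admissible with values in $\mathbb R^N$. Then there is a univariate system in continuous variables $(w,z)$, with $R+NR^2$ nonlinear equations, that has the following properties. Every $w=\Phi(\sigma)$ extends to a feasible point. For every $\varepsilon$-feasible point, there is a $\sigma$ with $|w-\Phi(\sigma)|\le C\varepsilon$.*

*Proof.* Identify $\Sigma$ with $\{0,\dots,L-1\}$ and set $\theta=\rho^{R/2}$. For $0\le r<R$, define $u_r(\sigma)=\sum_{j\ge0}\sigma_{r+jR}\theta^j$. These functions have the same compact range $K$. Let $\Phi_{r,s}$ be the sum of all $\phi_{k,n}$ with $k\equiv r$ and $n\equiv s$ modulo $R$. It depends only on the pairs $(\sigma_{r+jR},\sigma_{s+jR})$, $j\ge0$.

Suppose that these pairs first differ for two sequences at index $j$. Then the values of $\Phi_{r,s}$ differ by at most $C\sum_{n\ge jR}(n+1)\rho^n\le C\theta^j$. The values of $u_r+Lu_s$ differ by at least

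$$
\theta^j\Big(1-(L^2-1)\frac{\theta}{1-\theta}\Big)\ge\frac{\theta^j}{2}.
$$

Hence, $\Phi_{r,s}=h_{r,s}(u_r+Lu_s)$ for a Lipschitz function $h_{r,s}$, which we extend to $\mathbb R$. We use the system

$$
\operatorname{dist}(u_r,K)=0\quad(0\le r<R),\qquad w=\sum_{r,s}h_{r,s}(u_r+Lu_s),
$$

with bounded auxiliary variables for all arguments and values. Given an $\varepsilon$-feasible point, we replace each $u_r$ by a nearest point of $K$. These $R$ points encode the required sequence. ∎

### 3.2. Construction of the Grids and Labels

For $i\in\{0,1,2,3\}$, the *cells of grid $i$ at level $k\ge0$* are the intervals

$$
[jM^{-k},(j+1)M^{-k}]-i/5,\qquad 0\le j<M^k.
$$

Since $M\equiv1\pmod 5$, their endpoints lie in $M^{-k}(\mathbb Z-i/5)$. Thus, level-$k$ endpoints of different grids have distance at least $M^{-k}/5$.

Each cell has $M$ children, which we number from left to right by the digits $0,\dots,M-1$. Let $\hat d\in\{0,\dots,15\}^l$ be the base-16 expansion of a digit $d$. To the cell $I$ of grid 0 that is reached by the digits $d_0,\dots,d_{k-1}$, we assign the cube

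$$
Q(I)=\sum_{n<k}\hat d_n16^{-n-1}+[0,16^{-k}]^l.
$$

This is a bijection between the cells of grid 0 and the cubes, and $|Q(I)|=|I|$. The next lemma provides the scale $2^{-e(J)}$ of the bump on a cell $J$.

**Lemma 3.2.** *Under Assumption 1, there are integers $e(J)$ for all cells $J$ such that*

1. *$e(J)=0$ at level 0, and $1\le e(J')-e(J)\le8l$ if $J'$ is a child of $J$;*
2. *$|e(J)-e(J')|\le C$ if $J$ and $J'$ have the same level and intersect;*
3. *$2^{-e(J)}\le C|J|$ for all cells, and $E(Q(I))\le C\omega(2^{-e(I)})$ for all cells $I$ of grid 0;*
4. *$\sum_J4^{-e(J)}/|J|<\infty$.*

*Proof.* Let $D(I,J)=\operatorname{diam}(I\cup J)$ and

$$
a(J)=\sup_{I\text{ in grid }0}\ \kappa(Q(I))\,|I|^{3/4}\,|J|^2\,D(I,J)^{-7/4}.
$$

We have $a(J)\le|J|$ and $a(I)\ge\kappa(Q(I))|I|$. The level-0 cell $J_0$ of each grid satisfies $1/3\le a(J_0)\le1$. For $J$ in that grid, we set $e(J)=\lfloor\log_2(a(J_0)/a(J))\rfloor$. Then $a(J)\le2^{-e(J)}\le6a(J)$, which gives Property 3.

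For a child $J'$ of $J$, we have $D(I,J')\le D(I,J)\le MD(I,J')$. Hence, $M^{-2}\le a(J')/a(J)\le M^{-1/4}$, which gives Property 1. For intersecting cells of the same level, we have $D(I,J)\le2D(I,J')$, which gives Property 2.

Finally, fix $I$ and a cell length $\delta$, and let $H=\max\{\delta,|I|\}$. All cells $J$ of length $\delta$ have $D(I,J)\ge H$, and at most $C2^jH/\delta$ of them have $D(I,J)\le2^jH$. The sum of $|J|^3D(I,J)^{-7/2}$ over these cells is therefore at most $C\delta^2H^{-5/2}$. Summing over $\delta=M^{-k}$ gives at most $C|I|^{-1/2}$. It follows that

$$
\sum_J\frac{a(J)^2}{|J|}\le C\sum_I\kappa(Q(I))^2|I|<\infty.\qquad∎
$$

Let $\xi_I$ be the translation and dilation that maps $Q(I)$ onto $[0,1]^l$. Given labels $\mu(I)\in\mathbb Z^{l+1}$ for the cells of grid 0, we define the affine functions

$$
P_I(x)=P_{I^-}(x)+\omega(2^{-e(I)})\,\mu(I)^\top(1,\xi_I(x)),
$$

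where $I^-$ is the parent of $I$ and $P_{I^-}=0$ at level 0.

**Lemma 3.3.** *The labels can be chosen from a finite set $\Lambda$ such that $|f-P_I|\le C\omega(2^{-e(I)})$ on $Q(I)$.*

*Proof.* Take a best affine approximation of $f-P_{I^-}$ on $Q(I)$. Its error is $E(Q(I))$. Round its coefficients with respect to $(1,\xi_I)$ to integer multiples of $\omega(2^{-e(I)})$. This defines $\mu(I)$, and the error is now at most $E(Q(I))+(l+1)\omega(2^{-e(I)})\le C\omega(2^{-e(I)})$.

By Property 1 and (2), we also obtain $|P_I-P_{I^-}|\le C\omega(2^{-e(I)})$ on $Q(I)$. Hence, the labels are bounded. ∎

### 3.3. Construction of the Curves

We call the digits $0$ and $M-1$ *outer*, the digits $1,2,M-3,M-2$ *critical*, and all other digits *inner*. We use the same words for the corresponding children.

Let $\psi$ be the continuous function that vanishes outside $[1/M,1-1/M]$, equals 1 on $[2/M,1-2/M]$, and is affine on the two remaining intervals. The bump on $J$ is $\psi_J(t)=\psi((t-\min J)/|J|)$. It is affine on every child and vanishes on the outer children. It equals 1 within distance $|J|/M$ of every inner child.

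Children of two level-$k$ cells from different grids have distance at least

$$
(1/5-6/M)M^{-k}>M^{-k-1} \tag{3}
$$

if neither of them is inner. Critical children of two different level-$k$ cells of the same grid have distance at least $2M^{-k-1}$. Therefore, a cell of level $k+1$ meets critical children of at most one cell of level $k$.

Let $R\ge2$ be an integer, which we fix in Section 3.4. We set $\Delta(J)=e(J)-e(J')$ if $J$ has an ancestor $J'$ exactly $R$ levels above it, and $\Delta(J)=e(J)+R$ otherwise. In both cases, $\Delta(J)\in\{R,\dots,9lR\}$.

A *message* is a list of nine pairs from $\{R,\dots,9lR\}\times\Lambda$, indexed by $o=-4,\dots,4$. Let $W$ be the number of messages. We identify the messages with the *codes* $W,\dots,2W-1$ and assign a code $m(J)$ to every cell, level by level.

- If $J$ belongs to grid 0 or 1, pair number $o$ of $m(J)$ is $(\Delta(J'),\mu(J'))$ for $J'=J+o|J|/5$. Undefined components get a fixed default value.
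- If $J$ belongs to grid 2 or 3 and meets a critical child of a cell $J'$ of the preceding level, then $m(J)=m(J')$. All other cells of these grids get the code $W$.

The height of a bump will only be readable on inner children. The purpose of grids 2 and 3 is to repeat a code where it is needed but cannot be read.

Set $\gamma(J)=m(J)2^{-e(J)}$. For every $S\in\mathbb R^2$, fix a unit vector $\nu(S)$ orthogonal to $S$. We define $g^i_k:\mathbb R\to\mathbb R^2$ by $g^i_k=0$ for $k<0$ and

$$
g^i_k=g^i_{k-R}+\sum_J\gamma(J)\,\nu(S(J))\,\psi_J.
$$

The sum runs over the level-$k$ cells of grid $i$. The function $g^i_{k-R}$ is affine on each such cell $J$, and $S(J)$ is its derivative there. Since $\gamma(J)\le2W2^{-k}$, the uniform limits $g^{i,r}=\lim_{j\to\infty}g^i_{r+jR}$ exist for $0\le r<R$.

**Lemma 3.4.** *The graph of $g^{i,r}$ over $[-1,1]$ has finite length.*

*Proof.* By orthogonality, we have

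$$
|(g^i_k)'|^2=|(g^i_{k-R})'|^2+\sum_J\gamma(J)^2(\psi_J')^2 \tag{4}
$$

almost everywhere. Since $\int(\psi_J')^2=2M/|J|$, Property 4 bounds $\int|(g^i_k)'|^2$ uniformly in $k$. Thus, the graphs of the $g^i_k$ over $[-1,1]$ have bounded length, and so does the graph of their uniform limit. ∎

We denote the arc-length parameterization of this graph by $\pi^{i,r}$. Its three components are univariate Lipschitz functions.

### 3.4. Formal Statement of the Model

Let $\Sigma$ consist of all tuples

$$
\sigma_k=\big(\mu_k,\ (d^i_k,\Delta^i_k,m^i_k)_{i=0}^3\big)
$$

with a label $\mu_k\in\Lambda$, digits $d^i_k$, numbers $\Delta^i_k\in\{R,\dots,9lR\}$, and codes $m^i_k$. The set $\Lambda$ does not depend on $R$, so $W$ and $|\Sigma|$ grow polynomially in $R$. We can therefore fix $R\ge2$ with

$$
2|\Sigma|^2\rho^{R/2}\le1\quad\text{and}\quad2^R\ge32W. \tag{5}
$$

The digits of a sequence $\sigma$ determine nested cells $J^i_0\supset J^i_1\supset\cdots$ in each grid, where $J^i_{k+1}$ is child number $d^i_k$ of $J^i_k$. We call the entries $\mu_k$, $\Delta^i_k$, and $m^i_k$ *correct* if they equal $\mu(J^0_k)$, $\Delta(J^i_k)$, and $m(J^i_k)$, respectively. The *rules at level $k$* are the following.

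- **(R1)** For $i\in\{0,1\}$ and $j\in\{0,\dots,3\}$, let $o$ be the integer nearest to $5(d^i_k-d^j_k)/M$, with ties rounded up. Then $|o|\le4$, and pair number $o$ of $m^i_k$ has first component $\Delta^j_k$. If $j=0$, it has second component $\mu_k$.
- **(R2)** If $d^j_k$ is critical, then $m^j_k=m^2_{k+1}=m^3_{k+1}$.

**Lemma 3.5.** *Suppose that the four cells $J^i_{k+1}$ intersect pairwise. Then at most one of the digits $d^i_k$ is not inner, and the correct values satisfy the rules at level $k$.*

*Proof.* The first claim follows from (3), and (R2) follows from the definition of the codes. For (R1), write $J^j_k=J^i_k+oM^{-k}/5$. Here, $o$ is an integer with $|o|\le5$. It is zero for $j=i$ and not divisible by 5 otherwise, so $|o|\le4$. The left endpoints of $J^i_{k+1}$ and $J^j_{k+1}$ differ by at most $M^{-k-1}$. This gives $|o-5(d^i_k-d^j_k)/M|\le5/M<1/2$. ∎

Next, we repeat the preceding constructions with the values claimed by an arbitrary sequence $\sigma$. We start from $e^i_k=-R$ for $k<0$ and $S^i_k=0$ for $0\le k<R$. For $k\ge0$, we set

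$$
e^i_k=e^i_{k-R}+\Delta^i_k,\qquad\gamma^i_k=m^i_k2^{-e^i_k},\qquad S^i_{k+R}=S^i_k+\gamma^i_k\,\nu(S^i_k)\,M^k\psi'[d^i_k],
$$

where $\psi'[d]$ is the slope of $\psi$ on $[d/M,(d+1)/M]$. We then define

$$
\begin{aligned}
X(\sigma)&=\sum_k\hat d^{\,0}_k16^{-k-1},&
Y(\sigma)&=\sum_k\omega(2^{-e^0_k})\,\mu_k^\top\big(1,\xi_{J^0_k}(X(\sigma))\big),\\
T^i(\sigma)&=\sum_kd^i_kM^{-k-1}-\frac i5,&
G^{i,r}(\sigma)&=\sum_{k\equiv r\ (\mathrm{mod}\ R)}\gamma^i_k\,\nu(S^i_k)\,\psi_{J^i_k}(T^i(\sigma)).
\end{aligned}
$$

Finally, $V(\sigma)$ is the sum of $2^{-k}$ over all levels $k$ at which a rule fails.

All these functions are admissible. This is clear for $X$, $T^i$, and $V$. For $Y$ and $G^{i,r}$, note that $e^i_k$, $\gamma^i_k$, and $S^i_k$ depend only on $\sigma_k,\sigma_{k-R},\dots$ Since $e^i_k\ge k-R$, both $\gamma^i_k$ and $\omega(2^{-e^i_k})$ are at most $C\rho^k$. It remains to insert

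$$
\xi_{J^0_k}(X)=\sum_{n\ge k}\hat d^{\,0}_n16^{k-n-1},\qquad
\psi_{J^i_k}(T^i)=\psi(d^i_k/M)+\psi'[d^i_k]\sum_{n>k}d^i_nM^{k-n-1}.
$$

We can now state the model. With $\Phi=(X,Y,V,T^0,\dots,T^3,(G^{i,r})_{i,r})$, it reads

$$
\begin{aligned}
&\big(x,y,0,t,t,t,t,(w^{i,r})_{i,r}\big)\in\operatorname{range}\Phi,\qquad x\in[0,1/16]^l,\\
&(t,w^{i,r})=\pi^{i,r}(s^{i,r})\quad\text{for all }i,r.
\end{aligned} \tag{6}
$$

The first condition stands for the system of Lemma 3.1. The bounds on $s^{i,r}$ are the endpoints of the parameter interval of $\pi^{i,r}$.

For the analysis, we call $(i,k)$ *settled* if $\Delta^i_k$ is correct and, in addition, $m^i_k$ is correct or $d^i_k$ is outer.

**Lemma 3.6.** *Let $k\equiv r\pmod R$, and let $(i,k-R),(i,k-2R),\dots$ be settled. Then $S^i_k=S(J^i_k)$, and the terms of $G^{i,r}(\sigma)$ with index less than $k$ sum to $g^i_{k-R}(T^i(\sigma))$.*

*Proof.* This follows by induction from the two recursions. At each earlier index, either the claimed height is the true one, or the bump and its slope both vanish on the chosen child. ∎

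**Theorem 3.7.** *Under Assumption 1, System (6) is a model of the restriction of $f$ to $[0,1/16]^l$ with error bound $\omega$. It has no integer variables, and its numbers of variables and constraints depend only on $l$, $\rho$, and $|\Lambda|$.*

*Proof.* The statement about the size follows from Lemma 3.1 and (5).

For Condition (a), let $x\in[0,1/16]^l$. We choose digits in grid 0 with $X=x$ and $d^0_0=0$. Then $t=T^0\in[0,1/M]$ lies in all four cells of level 0, so we can choose the other digits such that $T^i=t$. We fill in all other entries correctly. Lemmas 3.3, 3.5, and 3.6 give $Y=f(x)$, $V=0$, and $G^{i,r}=g^{i,r}(t)$. Hence, $(x,f(x))$ extends to a feasible point.

For Condition (b), consider an $\varepsilon$-feasible point. By Lemma 3.1, there are a constant $C_0$ and a sequence $\sigma$ such that

$$
\|x-X\|,\quad|y-Y|,\quad V,\quad|T^i-T^j|\ \le\ C_0\varepsilon,
$$

and such that, for each $(i,r)$, there is a $t'$ with

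$$
|T^i-t'|\le C_0\varepsilon,\qquad|G^{i,r}-g^{i,r}(t')|\le C_0\varepsilon. \tag{7}
$$

*Step 1: Choice of a level.* Let $C_1$ be a large constant, and let $n$ be the largest level with $2^{-e(J^0_n)}\ge C_1\varepsilon$. If there is none, then $\varepsilon>1/C_1$, and the claim follows because $y$ and $f$ are bounded.

For $C_1$ large enough, Property 3 gives $C_0\varepsilon<M^{-n-2}/5$. Disjoint level-$(n+2)$ cells of different grids have distance at least $M^{-n-2}/5$. Thus, the four cells $J^i_k$ intersect pairwise for every $k\le n+2$. Moreover, $V<2^{-n}$, so $\sigma$ satisfies the rules at all levels up to $n$. By Properties 1 and 2, a sufficiently large $C_1$ also ensures

$$
2^{-e(J^i_k)}>4C_0\varepsilon\quad\text{for all }i\text{ and all }k\le n+1. \tag{8}
$$

*Step 2: Reading a bump.* Let $k\le n+1$. Suppose that $d^i_k$ is inner and that $(i,k-R),(i,k-2R),\dots$ are settled. We show that $m^i_k$ and $\Delta^i_k$ are correct.

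Let $J=J^i_k$, $\nu=\nu(S(J))$, and $\Gamma=\max\{\gamma^i_k,\gamma(J)\}$. Take $r\equiv k\pmod R$ and $t'$ from (7). Since $|T^i-t'|\le|J|/M$, both points lie in the interior of $J$, and $\psi_J(T^i)=\psi_J(t')=1$. We split $\nu^\top(G^{i,r}-g^{i,r}(t'))$ by levels.

- By Lemma 3.6, the levels below $k$ contribute $\nu^\top S(J)(T^i-t')=0$.
- Level $k$ contributes $\gamma^i_k-\gamma(J)$.
- Both the claimed and the true exponents increase by at least $R$ over $R$ levels. Hence, each of the two series contributes at most $2\Gamma\,2^{-jR}$ in absolute value at level $k+jR$.

Using (5), we obtain

$$
C_0\varepsilon\ge|\gamma^i_k-\gamma(J)|-8\cdot2^{-R}\Gamma\ge|\gamma^i_k-\gamma(J)|-\frac{\Gamma}{4W}.
$$

Suppose that $(m^i_k,e^i_k)\ne(m(J),e(J))$. Since all codes lie in $\{W,\dots,2W-1\}$, we then have $|\gamma^i_k-\gamma(J)|\ge\Gamma/(2W)$. This yields $C_0\varepsilon\ge\Gamma/(4W)\ge2^{-e(J)}/4$, which contradicts (8). Thus, $m^i_k=m(J)$ and $e^i_k=e(J)$. Because $\Delta^i_{k-R},\Delta^i_{k-2R},\dots$ are correct, so is $\Delta^i_k$.

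*Step 3: Induction.* We show for $k=0,\dots,n$ that $\mu_k$ is correct and that all $(j,k)$ are settled. Suppose that this holds at all levels below $k$.

By Lemma 3.5, $d^i_k$ is inner for some $i\in\{0,1\}$, and $m^i_k$ is then correct by Step 2. Both $\sigma$ and the correct values satisfy (R1). Hence, $\mu_k$ and all $\Delta^j_k$ are correct.

This settles $(j,k)$ if $d^j_k$ is outer, and Step 2 settles it if $d^j_k$ is inner. Now let $d^j_k$ be critical. By Lemma 3.5, $d^i_{k+1}$ is inner for some $i\in\{2,3\}$. Since $k+1-R<k$, Step 2 applies and shows that $m^i_{k+1}$ is correct. Both $\sigma$ and the correct values satisfy (R2), so $m^j_k$ is correct.

*Step 4: The error.* Let $I=J^0_n$. By Step 3, the terms of $Y$ with $k\le n$ sum to $P_I(X)$. For $k>n$, Property 1 and the bound $\Delta^0_j\ge R$ give $e^0_k\ge e(I)+(k-n)-9lR$. By (2) and Lemma 3.3, it follows that

$$
|Y-f(X)|\le C\omega(2^{-e(I)}).
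$$

The maximality of $n$ gives $2^{-e(I)}<2^{8l}C_1\varepsilon$. Together with Assumption 1 and (2), we obtain

$$
|y-f(x)|\le|y-Y|+|Y-f(X)|+|f(X)-f(x)|\le C\omega(\varepsilon).\qquad∎
$$

## 4. Application to Lipschitz Continuous Nonlinearities

### 4.1. The Error Bound

Let $\delta(Q)$ denote the side length of a cube $Q$. For $\omega(\varepsilon)=\varepsilon^{1/l}$, the trivial estimate $E(Q)\le C\delta(Q)$ would lead to $\kappa(Q)=1$ for all cubes, which violates Assumption 1. However, a Lipschitz function is much closer to an affine one on most cubes. The next lemma is a consequence of Dorronsoro's theorem [3]. We give a direct proof in the appendix.

**Lemma 4.1.** *Every Lipschitz function on $[0,1]^l$ satisfies*

$$
\sum_Q\big(E(Q)/\delta(Q)\big)^{l+2}|Q|<\infty.
$$

**Theorem 4.2.** *Let $l\ge2$. Every Lipschitz function on a box in $\mathbb R^l$ has a model with error bound $\varepsilon^{1/l}$. The model has no integer variables, and its numbers of variables and constraints depend only on $l$.*

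*Proof.* Affine changes of $x$ and $y$ can be expressed by linear constraints. We may thus assume that the box is $[0,1/16]^l$, that $f(0)=0$, and that $f$ is 1-Lipschitz. We extend $f$ to $[0,1]^l$ by composing it with the coordinatewise projection onto the box.

Set $\kappa(Q)=(E(Q)/\delta(Q))^l\le1$ for all cubes other than $[0,1]^l$. Then $E(Q)=(\kappa(Q)|Q|)^{1/l}$. Since $2l\ge l+2$, Lemma 4.1 shows that Assumption 1 holds. With our normalization, the bound on the labels in Lemma 3.3 depends only on $l$. The claim now follows from Theorem 3.7. ∎

Applying the theorem to each multivariate constraint gives the following.

**Corollary 4.3.** *Let $l=\max_il_i$. Problem (1) has an exact extended formulation with univariate Lipschitz nonlinearities only. It uses no new integer variables and $O(p)$ new variables and constraints, where the implied constant depends only on $l$. Each of its $\varepsilon$-feasible points, $\varepsilon\le1$, projects to a $C\varepsilon^{1/l}$-feasible point of Problem (1).*

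With midpoint splitting, the method of [6] terminates after $O(\sum_i\varepsilon^{-l_i})$ iterations [6, Theorem 3.7]. It either detects infeasibility or returns an $\varepsilon$-feasible point whose objective value does not exceed the optimal one. If we apply it to the reformulation with tolerance $(\varepsilon/C)^l$, we get the same guarantee for Problem (1) after $O(\varepsilon^{-l})$ iterations. This is the order of the bound for the original multivariate problem.

Theorem 4.2 can also be applied to a distance function with $y$ fixed to zero. Hence, every nonempty compact subset of $\mathbb R^l$ is the projection of the feasible set of a univariate system whose $\varepsilon$-feasible points project to within distance $C\varepsilon^{1/l}$ of that subset.

**Remark 4.4.** The model of Theorem 4.2 uses the numbers $E(Q)$ and thus global information on $f$. If $f$ can only be evaluated, we can use a gauge that equals $(\varepsilon\log(1/\varepsilon))^{1/l}$ near zero.

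In this case, the choice $e(J)=4lk+\lfloor\log_2(k+1)\rfloor$ at level $k$ has the properties of Lemma 3.2, and $\omega(2^{-e(J)})$ is of order $16^{-k}$. The functions $P_I$ can then be constants obtained by rounding the value of $f$ at a corner of $Q(I)$. By (4), we have $|(g^i_k)'|^2\le C\sum_{j\ge1}j^{-2}$, so the $g^{i,r}$ are Lipschitz continuous and can be used in (6) without reparameterization. They are the only nonlinearities that depend on $f$. Evaluating them to accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ evaluations of $f$.

### 4.2. Optimality of the Error Bound

Fix $l\ge1$, $\alpha\in(0,1]$, and a gauge $\omega$. In every model, $\mathcal P$ is a finite union of polytopes. We call a model of $f:[0,1]^l\to\mathbb R$ with error bound $\omega$ an *$N$-model* if all of the following are at most $N$:

- the numbers of variables, nonlinear equations, polytopes, and vertices;
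- the absolute values of the variable bounds;
- the Lipschitz constants of the $h_j$ and their maximum norms on $[-N,N]$;
- the constant in Condition (b) and the $\alpha$-Hölder constant of $f$.

Every model of an $\alpha$-Hölder function is an $N$-model for some $N\in\mathbb N$. Distances between functions refer to the maximum norm.

**Lemma 4.5.** *Let $\mathcal H$ be a finite set of functions on $[-N,N]$, and let $\varepsilon\le1/(N+3)$. Consider all $f$ that have an $N$-model in which every $h_j$ has distance at most $\varepsilon$ from $\mathcal H$. These functions can be covered by $(|\mathcal H|/\varepsilon)^C$ closed sets of diameter at most $C(\omega(\varepsilon)+\varepsilon^\alpha)$, where $C$ depends only on $N$.*

*Proof.* For each model, we record its dimensions, the indices $s_j$ and $r_j$, and a nearest element of $\mathcal H$ for each $h_j$. For each polytope, we also record its vertices, rounded down to multiples of $\varepsilon$. There are at most $(|\mathcal H|/\varepsilon)^C$ records.

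Let models of $f$ and $\tilde f$ have the same record, and let $v=(x,f(x),z)$ be feasible for the first. This point is a convex combination of the vertices of one polytope. The same combination in the second model gives a point $\tilde v=(\tilde x,\tilde y,\tilde z)$ that satisfies the linear and integrality constraints and $\|v-\tilde v\|\le\varepsilon$. It is $(N+3)\varepsilon$-feasible. Hence,

$$
|f(x)-\tilde f(x)|\le\varepsilon+N\omega((N+3)\varepsilon)+N\varepsilon^\alpha.
$$

The claim follows from (2) and by taking closures. ∎

**Theorem 4.6.** *Let $l\ge2$, and let $\omega$ be a gauge with $\liminf_{\varepsilon\to0}\omega(\varepsilon)/\varepsilon^{1/l}=0$. Then some Lipschitz function on $[0,1]^l$ has no model with error bound $\omega$.*

*Proof.* Let $\alpha=1$, and let $\mathcal L$ be the complete metric space of 1-Lipschitz functions on $[0,1]^l$. Suppose that every element has a model. By Baire's theorem, there is an $N$ such that the functions with an $N$-model are dense in a ball of $\mathcal L$, say with center $f_0$.

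The $N$-Lipschitz functions on $[-N,N]$ that are bounded by $N$ have an $\varepsilon$-net of size $\exp(C/\varepsilon)$ [9]. By Lemma 4.5 and (2), the ball is covered by $\exp(C/\varepsilon)$ sets of diameter at most $C\omega(\varepsilon)$.

Now divide $[0,1]^l$ into $n^l$ congruent subcubes and put a pyramid of height $\pm1/(2n)$ on each. For a fixed small $\eta>0$ and every resulting function $\varphi$, the ball contains $(1-\eta)f_0+\eta\varphi$. These are $2^{n^l}$ functions with mutual distance $\eta/n$. Choosing $n=\lfloor\eta/(2C\omega(\varepsilon))\rfloor$ gives $\omega(\varepsilon)^{-l}=O(1/\varepsilon)$, which is a contradiction. ∎

## 5. Application to Hölder Continuous Nonlinearities

Theorem 3.7 does not require $f$ to be Lipschitz continuous. In this section, we show that its square-summability condition is exactly the right one for the Hölder classes. To this end, we need a finer count of univariate Lipschitz functions than the one used above.

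A Lipschitz function $h$ on $[-N,N]$ is the sum of its chord and its Faber–Schauder series $\sum_{j\ge0}\sum_{i<2^j}h_{j,i}\chi_{j,i}$. Here, the $\chi_{j,i}$ are the tents of height 1 on the $2^j$ dyadic subintervals. We set

$$
\beta_j(h)^2=2^j\sum_ih_{j,i}^2,\qquad\bar\beta_n(h)=\sup_{j\ge0}2^{-|j-n|/8}\beta_j(h).
$$

The derivatives of the chord and the tents are orthogonal in $L^2$. Therefore,

$$
\sum_n\bar\beta_n(h)^2\le C\sum_j\beta_j(h)^2\le C\int_{-N}^N|h'|^2<\infty. \tag{9}
$$

The following lemma is proved in the appendix.

**Lemma 5.1.** *For $n\in\mathbb N$ and $b\in(0,1]$, there is a set $\mathcal H$ with $\log|\mathcal H|\le C2^n+C\log(1/b)$ such that every Lipschitz function $h$ with $|h|\le N$ and $\bar\beta_n(h)\le b$ has distance at most $Cb2^{-n}$ from $\mathcal H$. The constant depends only on $N$.*

**Theorem 5.2.** *Let $l\ge2$ and $\alpha\in(0,1)$, and let $\omega$ be a gauge. Every $\alpha$-Hölder function on $[0,1]^l$ has a model with error bound $\omega$ if and only if*

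$$
\sum_{k\ge0}\kappa_k^2<\infty,\qquad\text{where }\kappa_k=2^{kl}\,\omega^{-1}(2^{-k\alpha}). \tag{10}
$$

*The condition is also necessary for $l=1$.*

*Proof.* Suppose that (10) holds. We rescale and extend $f$ as in the proof of Theorem 4.2. The $\kappa_k$ are bounded, so $\varepsilon^\alpha\le\varepsilon^{\alpha/l}\le C\omega(\varepsilon)$ for $\varepsilon\le1$. For a cube $Q$ of side length $2^{-k}<1$, we set $\kappa(Q)=\min\{1,\kappa_k\}$. Then

$$
E(Q)\le C2^{-k\alpha}=C\omega(\kappa_k|Q|)\le C\omega(\kappa(Q)|Q|).
$$

Thus, Assumption 1 holds and Theorem 3.7 applies.

Now let $l\ge1$ and suppose that (10) fails. We construct a random function $f$. For every $k\ge0$ and every dyadic subcube of side length $2^{-k}$, we add a pyramid of height $\pm2^{-k\alpha}$ on that subcube, with independent uniform signs. The sum of the level-$k$ pyramids is bounded by $2^{-k\alpha}$ and has Lipschitz constant $2^{1+k(1-\alpha)}$. Since $0<\alpha<1$, the function $f$ is $\alpha$-Hölder continuous.

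If all other signs are fixed, different choices of the signs at level $k$ give functions with distance $2\cdot2^{-k\alpha}$. Hence, every closed set $\mathcal F$ of diameter at most $2^{-k\alpha}$ satisfies

$$
\Pr(f\in\mathcal F)\le2^{-2^{kl}}. \tag{11}
$$

Fix $N$ and a large integer $s$. For $k$ with $kl>s$, we set

$$
n_k=kl-s,\qquad b_k=4^{-s}\min\{1,\kappa_k\}.
$$

Let $\mathcal F_k$ consist of the functions that have an $N$-model with $\bar\beta_{n_k}(h_j)\le b_k$ for all $j$. We apply Lemma 5.1 and then Lemma 4.5 with

$$
\varepsilon_k=Cb_k2^{-n_k}=C2^{-s}\min\{1,\kappa_k\}\,2^{-kl}.
$$

By (2), we have

$$
\omega(\varepsilon_k)+\varepsilon_k^\alpha\le C(\rho^s+2^{-s\alpha})2^{-k\alpha}\quad\text{and}\quad\log(1/\varepsilon_k)\le C(k+s),
$$

with constants independent of $k$ and $s$. For $s$ large enough, $\mathcal F_k$ is therefore covered by $\exp(C2^{kl-s}+C(k+s))$ closed sets of diameter at most $2^{-k\alpha}$. If $s$ is large enough, (11) shows that the probabilities of these unions are summable over $k$. By the Borel–Cantelli lemma, $f$ almost surely belongs to only finitely many $\mathcal F_k$.

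On the other hand, every $N$-model satisfies $\sum_k\max_j\bar\beta_{n_k}(h_j)^2<\infty$ by (9), whereas $\sum_kb_k^2=\infty$. A function with an $N$-model thus belongs to infinitely many $\mathcal F_k$. Consequently, $f$ almost surely has no $N$-model. Taking the union over $N\in\mathbb N$ completes the proof. ∎

If $\omega(\varepsilon)=(\varepsilon\log^s(1/\varepsilon))^{\alpha/l}$ near zero, then $\kappa_k$ is of order $k^{-s}$, and (10) holds exactly for $s>1/2$.

**Remark 5.3.** Composing a Lipschitz function of $l$ variables with a Hilbert curve gives a univariate function that is Hölder continuous with exponent $1/l$. By the last statement of Theorem 5.2, not every univariate function with this regularity has a model with error bound $\varepsilon^{1/l}$. Thus, Theorem 4.2 cannot be obtained from the Hölder continuity of this composition alone.

## 6. Conclusion

We showed that multivariate and univariate Lipschitz continuous nonlinearities describe the same feasible sets once a fixed number of auxiliary variables per constraint is allowed. To guarantee an accuracy $\varepsilon$, the univariate model needs a tolerance of order $\varepsilon^l$, and no larger order suffices in general. For Hölder continuous nonlinearities, the attainable error bounds are those that satisfy (10).

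Three questions remain open. First, our constants are very large, and we do not propose the reformulation as a numerical method. It would be interesting to know the smallest number of univariate equations that suffices. Second, we do not know whether the logarithm in Remark 4.4 can be avoided if each evaluation of the univariate functions may use only few evaluations of $f$. Third, one can allow nonlinearities with $d$ arguments, $1<d<l$, and ask whether the error bound $\varepsilon^{d/l}$ is attained. Our proof does not extend directly because it relies on arc-length parameterizations.

## Appendix A. Proofs of Lemma 4.1 and Lemma 5.1

*Proof of Lemma 4.1.* Let $Q$ have side length $\delta$, and let $P$ be the $L^2(Q)$-projection of $f$ onto the affine functions. Subtracting the value of $f$ at the center of $Q$ and rescaling shows that $|\nabla P|\le C$. Hence, $f-P$ is $C$-Lipschitz with mean zero on $Q$. Its maximum norm $H$ on $Q$ satisfies $E(Q)\le H\le C\delta$, and $|f-P|\ge H/2$ on a subset of $Q$ of volume at least $H^l/C$. It follows that

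$$
(E(Q)/\delta)^{l+2}|Q|\le C\delta^{-2}\int_Q|f-P|^2.
$$

Extend $f$ to a compactly supported Lipschitz function on $\mathbb R^l$. Let $f_\delta$ be obtained by restricting its Fourier transform $\hat f$ to the frequencies $|\zeta|\le1/\delta$. Applying the Poincaré inequality twice gives

$$
\int_Q|f-P|^2\le2\int_Q|f-f_\delta|^2+C\delta^4\int_Q|\nabla^2f_\delta|^2.
$$

By Plancherel's theorem, the cubes of side length $\delta$ therefore contribute at most

$$
C\int|\zeta|^2|\hat f(\zeta)|^2\min\{(\delta|\zeta|)^2,(\delta|\zeta|)^{-2}\}\,\mathrm d\zeta.
$$

The sum over $\delta=16^{-k}$ is at most $C\int|\nabla f|^2<\infty$. ∎

*Proof of Lemma 5.1.* We round the two endpoint values of the chord to multiples of $b2^{-n}$. The logarithm of the number of outcomes is at most $Cn+C\log(1/b)$.

At level $j$, we write $a=|j-n|$ and round the coefficients $h_{j,i}$ toward zero to multiples of $b2^{-n-a/8}$. The supports of the tents of one level have disjoint interiors, so the total error is at most $Cb2^{-n}$. Since $\beta_j(h)\le b2^{a/8}$, the resulting integer vector $z\in\mathbb Z^{2^j}$ satisfies $|z|^2\le2^{2n-j+a/2}$. For every $u>0$, the logarithm of the number of such vectors is at most

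$$
u\,2^{2n-j+a/2}+2^j\log\sum_{k\in\mathbb Z}\exp(-uk^2).
$$

For $j\ge n$, we choose $u=a+1$ and obtain the bound

$$
C2^n\big((a+1)2^{-a/2}+2^a\exp(-a)\big).
$$

For $j<n$, we choose $u=4^{-a}$ and obtain the bound

$$
C2^n\big(2^{-a/2}+(a+1)2^{-a}\big).
$$

The sum over all levels is at most $C2^n$. ∎
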